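# Hebbian PCA with Unequal Learning Rates: Convergence Times from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged Hebbian updates whose learning rate is a fixed positive definite matrix, which need not commute with the input covariance. For a single output with Rayleigh-quotient decay, and rates below an explicit threshold, we prove convergence from a Gaussian start. The number of steps is logarithmic in the number $N$ of inputs, and polynomial in the reciprocals of the smallest rate and the eigenvalue gap. The coefficient of $\log N$ is asymptotically best possible. The theorem also gives a global convergence time for a fixed-step preconditioned eigensolver. For Plumbley's squared-variance network we prove an $O(\log N)$ bound, assuming small rates, a fixed number of outputs, and input eigenvalues in a fixed finite set.

## 1 Introduction

Since Oja (1982), many networks have been proposed which perform *principal component analysis* (PCA) by Hebbian learning. Plumbley (n.d.) introduced one whose output variances are the squares of the principal input variances, and showed how each synapse can compute its own update in two phases. The aim of such constructions is a network which organizes itself, from uninformed initial weights, without central control.

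The usual convergence proofs nevertheless require every synapse to learn at exactly the same rate. This cannot be expected of separate physical devices. Plumbley's update is a gradient, so unequal rates leave its stable states unchanged, but they destroy the linear structure which tells us how long learning takes. The same difficulty arises for preconditioned eigensolvers, whose standard guarantees assume a good initial vector.

In this paper we bound the learning time from a random start, for averaged updates with any fixed pattern of sufficiently small positive rates. Our main result (Theorem 1) concerns a single output with Rayleigh-quotient decay and an arbitrary covariance. It implies that, for a fixed eigenvalue gap and fixed bounds on the rates, learning takes at most

$$(1+o(1))\,\frac{\log N}{2\log(1+\mu_*)}$$

steps, where $1+\mu_*$ is the expansion factor at the second principal component. Thus all the other saddle points together cost nothing to leading order. Theorem 2 gives a logarithmic bound, with an unspecified constant, for the full squared-variance network when the input eigenvalues lie in a fixed finite set.

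Both proofs show that a trajectory which learns slowly must depend exponentially on its initial weights, and that very few trajectories can do so.

## 2 PCA algorithms with unequal learning rates

Let $y=Wx$ be a linear network with $N\ge2$ inputs and $M$ outputs. Scale the input covariance so that $0\preceq\Sigma\preceq I$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, and $u_1$ is a unit eigenvector for $\lambda_1$. We consider the averaged algorithm

$$W_{t+1}=W_t+\Gamma[W_t\Sigma-K_tW_t].\tag{1}$$

Here $\Gamma$ is a symmetric positive definite operator on the weights, with eigenvalues in $[\gamma_-,\gamma_+]$, and $\kappa=\gamma_+/\gamma_-$. A diagonal $\Gamma$ gives each synapse its own rate. Off-diagonal entries allow an update to leak to other synapses.

The squared-variance network has $K=WW^T$. The bracket in (1) is then $-\nabla f$, where

$$f(W)=\tfrac14\|\Sigma-W^TW\|_F^2-\tfrac14\|\Sigma\|_F^2.\tag{2}$$

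For one output we also consider the Rayleigh-quotient decay (see Oja & Karhunen, 1985):

$$w_{t+1}=w_t+\Gamma\big(\Sigma-R(w_t)I\big)w_t,\qquad R(w)=\frac{w^T\Sigma w}{w^Tw}.\tag{3}$$

With equal rates, the o.d.e.s for these two choices move the direction of $w$ identically.

More generally, with equal rates the row space of $W$ follows a linear flow, whatever $K$ may be. Convergence in that case is well understood (Plumbley, 1995; Martin, Biroli & Bach, 2026). With unequal rates the decay term turns the weights, $u_1^Tw$ can change sign, and the stable manifolds of the saddles are curved.

Table 1 lists the closest earlier guarantees. General saddle-avoidance theory does not supply a useful time bound, since randomly initialized gradient descent can take exponential time (Du et al., 2017). We know of no earlier polynomial bound for (3) from a random start with a general $\Gamma$.

| Work | Method | Requirement | Conclusion |
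|---|---|---|---|
| Kuczyński & Woźniakowski (1992) | power method | random start | time logarithmic in $N$ |
| Knyazev & Neymeyr (2003) | preconditioned iteration | $R(w_0)>\lambda_2$ | linear convergence to $u_1$ |
| Alimisis et al. (2024) | preconditioned iteration | start within a preconditioner-dependent angle of $u_1$ | linear convergence to $u_1$ |
| Lee et al. (2016) | gradient descent | random start | saddles avoided, no time bound |
| Jin et al. (2017) | gradient descent | repeated injection of noise | saddles escaped quickly |

Table 1: Earlier guarantees, in our notation.

## 3 Sensitivity to the initial weights

We first show that an analytic descent algorithm cannot stretch a curve very much. The argument adapts the polynomial subdivision method of Yomdin (1987, 1991), which Kozlovski (1998) and Burguet (2020) used to relate derivative growth to entropy. To obtain polynomial constants independent of dimension, we adapt the time blocks to the local expansion, and charge each moving piece of the curve to its squared step lengths.

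Let $\mathcal D\subset\mathbb R^n$ and $F(\mathcal D)\subset\mathcal D$. Assume the following.

* **(A)** $F$ is holomorphic within complex distance $1$ of $\mathcal D$, with $\|D^2F\|\le1$ there, and $\|DF\|\le2$ on $\mathcal D$.
* **(B)** Every orbit in $\mathcal D$ satisfies $\sum_j|z_{j+1}-z_j|^2\le Q$.

For $0<\sigma\le1$ put

$$u(z)=\sigma+\log^+\|DF(z)\|,\qquad U_t(z)=\sum_{j<t}u(F^jz).$$

An *$r$-arc* is a map $\psi$, holomorphic on the disc $|\zeta|\le2$, such that $\psi([-1,1])\subset\mathcal D$ and $|\psi(\zeta)-\psi(0)|\le r$ on the disc.

**Lemma 1** *Assume (A) and (B). For $0<\delta\le1$ there are $c_\delta\in(0,1)$ and $C_\delta$, depending only on $\delta$, such that with $r=c_\delta\sigma$ every $r$-arc satisfies, for all $t$,*

$$\int_{-1}^1|(F^t\psi)'(\tau)|\,e^{-\delta U_t(\psi(\tau))}\,d\tau\le\exp(C_\delta Q\sigma^{-3}).$$

**Proof** Choose a positive integer $b=b(\delta)$ so large that, with $q=4(b+5)$,

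$$16q^2(2q+1)e^{-\delta b/2}\le\tfrac12.\tag{4}$$

Set

$$r=\tfrac12\sigma e^{-b-2},\qquad n_1=\lceil4e^{b+2}\rceil,\qquad \Lambda=\frac{(b+2)\log(2n_1)}{r^2\sigma}=C_\delta\sigma^{-3}.$$

Let $V_t(z)=\sum_{j<t}|F^{j+1}z-F^jz|^2$. Since $V_t\le Q$, it suffices to show that every $r$-arc satisfies

$$I_t(\psi):=\int_{-1}^1|(F^t\psi)'|\,e^{-\delta U_t(\psi)-\Lambda V_t(\psi)}\,d\tau\le1.$$

We use strong induction on $t$.

Put $y_j=F^j\psi(0)$, and let $k$ be the first time with $U_k(y_0)\ge b$. Since $\sigma\le u\le2$, we have $U_k(y_0)\le b+2$ and $1\le k\le(b+2)/\sigma$. Within distance $\sigma/2$ of $y_j$, (A) gives $\|DF\|\le e^{u(y_j)}$. Successively for $j\le k$, therefore,

$$|F^j\psi(\zeta)-y_j|\le re^{U_j(y_0)}\le\sigma/2\qquad(|\zeta|\le2).\tag{5}$$

By Cauchy's estimate, $|(F^j\psi)'|$ is at most $\sigma/2$ on $[-1,1]$, and at most $\sigma$ on $|\zeta|\le3/2$. This proves $I_t\le1$ when $t\le k$. For real $\tau$, (5) also gives $u(F^j\psi(\tau))\ge u(y_j)-\sigma/2\ge u(y_j)/2$, so

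$$U_k(\psi(\tau))\ge b/2.\tag{6}$$

Now let $t>k$ and $\phi=F^k\psi$. Call a subinterval of $[-1,1]$ *good* if $\phi$ becomes an $r$-arc when that subinterval is rescaled to $[-1,1]$. By the induction hypothesis, a subset of a good interval contributes to $I_t$ at most the supremum of $e^{-\delta U_k(\psi)-\Lambda V_k(\psi)}$ on that subset.

*Points with $|\phi-\psi|>r$.* These have $V_k\ge r^2/k$, so $e^{-\Lambda V_k}\le1/(2n_1)$. Since $|\phi'|\le\sigma$ and $2\sigma/n_1\le r$, dividing $[-1,1]$ into $n_1$ equal parts gives good intervals. These points contribute at most $1/2$.

*Points with $|\phi-\psi|\le r$.* Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $q$. By (5),

$$|\phi-P|\le2\sigma(3/4)^{q+1}\le r/4\qquad(|\zeta|\le3/2).$$

The points in question lie in $\{\tau\in[-1,1]:|P(\tau)-y_0|^2\le9r^2\}$, which consists of at most $2q+1$ intervals. Take one of them, of half-length $h>0$.

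Markov's polynomial inequality states that, on such an interval, differentiation multiplies the maximum of a polynomial of degree at most $q$ by at most $q^2/h$. It holds for vector polynomials by taking inner products. Hence $|P^{(j)}|\le3r(q^2/h)^j$ there for $j\ge1$. For $\tau$ in the interval and $|\zeta-\tau|\le h/(8q^2)$, we get

$$|\phi(\zeta)-\phi(\tau)|\le3r(e^{1/8}-1)+r/2\le r.$$

So the interval divides into $16q^2$ good ones. By (4) and (6), these points also contribute at most $1/2$. **QED.**

## 4 Single-output algorithm

We now consider (3). Throughout this section we write $\gamma=\gamma_+$ and assume

$$\gamma\le1/(4\kappa).\tag{7}$$

Any pattern of rates meets this condition after multiplication by a common factor.

Put $z=\Gamma^{-1/2}w$, $|z|_\Gamma^2=z^T\Gamma z$, and

$$H=\Gamma^{1/2}(\Sigma-RI)\Gamma^{1/2},\qquad d=Hz,\qquad s=|d|/|z|.$$

A prime will denote the value after one step. The algorithm is $z'=F(z)=z+d$, and $F$ is homogeneous of degree one. We have $\|H\|\le\gamma$, $z^Td=0$ and $|d|_\Gamma\le\gamma|z|_\Gamma$. Hence

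$$R'-R=\frac{2|d|^2+d^THd}{|z'|_\Gamma^2}\ge\frac{2-\gamma}{(1+\gamma)^2}\,\frac{|d|^2}{|z|_\Gamma^2}\ge\frac{|d|^2}{|z|_\Gamma^2}\ge\frac{s^2}{\gamma}.\tag{8}$$

Since $0\le R\le1$ and $|z'|^2=(1+s^2)|z|^2$, it follows that

$$\sum_ts_t^2\le\gamma,\qquad |z_0|^2\le|z_t|^2\le e^\gamma|z_0|^2.\tag{9}$$

The Jacobian is

$$DF(z)=I+H-\frac{2\,\Gamma z\,d^T}{|z|_\Gamma^2},\tag{10}$$

and its last term has norm at most $2\sqrt\kappa\,s\le1/2$.

As $R$ increases, $H$ decreases. We might therefore hope that a direction which is unstable now can be traced back through directions which were at least as unstable. The last term of (10) works against this, but the increase in $R$ is just large enough to pay for it.

**Lemma 2** *Suppose that $h\ge0$, $v'\perp z'$ and $v'^TH'v'\ge h|v'|^2$. Then $v=DF(z)^Tv'$ satisfies*

$$v\perp z,\qquad v^THv\ge h|v|^2,\qquad |v|\ge(1+h-2\sqrt\kappa\,s)|v'|.$$

**Proof** We may assume $v'\ne0$. The first claim follows from $DF(z)z=z'$. Since $H=H'+(R'-R)\Gamma$,

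$$v'^T(H-hI)v'\ge(R'-R)|v'|_\Gamma^2\ge0.\tag{11}$$

Taking the inner product of $v$ with $v'$ now gives the third claim.

For the second, write $v=(I+H)v'-2cd$, where $c=z^T\Gamma v'/|z|_\Gamma^2$. For $a,k>0$ we have the identity

$$(a-k)\big[(ax-y)^2-k^2x^2\big]+\frac{k^2y^2}{a+k}=\frac{\big[(a^2-k^2)x-ay\big]^2}{a+k}\ge0.$$

Apply it in an orthonormal eigenbasis of $I+H$, with $a$ the eigenvalue, $k=1+h$, and $x,y$ the coordinates of $v'$ and $2cd$. Since $a+k\ge2-\gamma$, summation gives

$$v^T(H-hI)v\ge k^2\left[v'^T(H-hI)v'-\frac{4c^2|d|^2}{2-\gamma}\right].$$

Let $\theta$ be the angle between $z$ and $v'$ in the $\Gamma$ inner product. By (8) and (11), the bracket is at least

$$\frac{4|d|^2|v'|_\Gamma^2}{(2-\gamma)|z|_\Gamma^2}\left[\Big(\frac{1-\gamma/2}{1+\gamma}\Big)^2-\cos^2\theta\right].$$

The squared fraction is at least $1-3\gamma$, so we need only show $\sin^2\theta\ge3\gamma$. For every real $a$,

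$$|z-av'|\ge\frac{(z-av')^Tz'}{|z'|}=\frac{|z|}{\sqrt{1+s^2}}.$$

Changing norms and using (7), we obtain $\sin^2\theta\ge1/(\kappa(1+\gamma^2))\ge3\gamma$. **QED.**

For $0\le\ell<\lambda_1$, let $\mu(\ell)$ be the largest eigenvalue of $\Gamma^{1/2}(\Sigma-\ell I)\Gamma^{1/2}$. It decreases with $\ell$, and

$$\gamma_-(\lambda_1-\ell)\le\mu(\ell)\le\gamma.\tag{12}$$

The following theorem needs no eigenvalue gap.

**Theorem 1** *Suppose that (7) holds, and that $w_0$ is a zero-mean Gaussian vector whose covariance is nonsingular with condition number $\chi$. Let $0\le\ell<\lambda_1$, $\mu=\mu(\ell)$, $0<\alpha\le1$ and $0<p<1$. With probability at least $1-p$, algorithm (3) has $R(w_t)>\ell$ for all*

$$t>(1+\alpha)\Big(\frac\gamma\mu\Big)^{\alpha}\,\frac{\log(\chi\sqrt N/p)+C_\alpha\mu^{-3}}{\log(1+\mu)},\tag{13}$$

*where $C_\alpha$ depends only on $\alpha$.*

**Proof** Put $m=\log(1+\mu)$, $\delta=\alpha^2/6$ and $\sigma=\delta m/6$. Then $\kappa\le1/\mu$, $\sigma\le\mu/2$ and $1/\sigma\le C_\alpha/\mu$. We write

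$$\Delta=\log(\chi\sqrt N/p)+C_\alpha\mu^{-3},$$

and allow $C_\alpha$ to increase from line to line.

*Step 1: Lemma 1 applies.* Let $L=448\sqrt\kappa+1$, and let $\mathcal D$ be the union of the orbits starting in $L-1\le|z|\le L+1$. By (7) and (9), (B) holds with an absolute constant $Q$. By (10), $\|DF\|\le2$.

Take $z\in\mathcal D$ and a complex vector $e$ with $|e|\le\rho:=|z|/(4\sqrt\kappa)$. Then $|e|_\Gamma\le|z|_\Gamma/4$. At $z+e$ the denominator of $R$ has modulus at least $\frac7{16}|z|_\Gamma^2$, and the numerator at most $\frac{25}{16}|z|_\Gamma^2$. So $|R|<4$ and $|F-\mathrm{id}|\le7\gamma|z|$ on this ball. Within distance $1\le\rho/2$ of $z$, Cauchy's estimate gives

$$\|D^2F\|\le\frac{7\gamma|z|}{(\rho/4)^2}\le\frac{448}{|z|}\le1.$$

This verifies (A).

*Step 2: most trajectories are insensitive.* By homogeneity we may take $z_0=S\xi$, where $\xi$ is uniform on the unit sphere and $S$ has condition number at most $\omega=\sqrt{\kappa\chi}$. Define

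$$Y_t=\max\{|DF^t(z_0)Sg|:\ g\perp\xi,\ |g|=1\}\big/|z_0|.$$

We average along random circles, a device of Maurey and Pisier (Pisier, 1986). Let $g$ be a uniform unit vector orthogonal to $\xi$, and put $\xi(\tau)=\xi\cos\tau+g\sin\tau$. For every $\tau$, the pair $(\xi(\tau),\dot\xi(\tau))$ has the law of $(\xi,g)$.

With $r$ as in Lemma 1, cut the circle into $\lceil4\pi L\omega/r\rceil$ equal pieces. For a piece with centre $\tau_0$ and half-length $a\le r/(4L\omega)$, the map

$$\psi(\zeta)=L\,S\xi(\tau_0+a\zeta)/|S\xi(\tau_0)|$$

is an $r$-arc, with $|\psi|\ge1$ on $[-1,1]$. Both $DF^t$ and $U_t$ are unchanged by scaling $z$. Summing Lemma 1 over the pieces and taking expectations therefore gives

$$E\left[\frac{|DF^t(z_0)Sg|}{|z_0|}\,e^{-\delta U_t(z_0)}\right]\le\omega\exp(C_\alpha\mu^{-3}).$$

A coordinate of $g$ in $\xi^\perp$ has mean absolute value at least $(3N)^{-1/2}$, by its second and fourth moments. Hence

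$$E\big[\omega Y_te^{-\delta U_t}\big]\le\chi\sqrt N\exp(C_\alpha\mu^{-3}).$$

Multiply by $e^{-\sigma t}$, sum over $t$, and apply Markov's probability inequality. With probability at least $1-p$,

$$\log(\omega Y_t)\le\delta U_t+\sigma t+\Delta\qquad\text{for all }t.\tag{14}$$

*Step 3: slow learning forces sensitivity.* Assume (14), and suppose that $R(w_T)\le\ell$ for some $T\ge1$. For $t\le T$ put

$$\mu_t=\mu(R(w_t)),\qquad m_t=\log(1+\mu_t),\qquad G_t=\sum_{j<t}m_j.$$

The sequence $m_t$ is nonincreasing, and $m\le m_t\le1$. From $2\sqrt\kappa\,s\le\sigma+\kappa s^2/\sigma$, (9) and (10), we get

$$\sum_{j<t}2\sqrt\kappa\,s_j\le\sigma t+1/\sigma,\qquad U_t\le G_t+2\sigma t+1/\sigma.\tag{15}$$

Consider a time $t\le T$ with $s_t\le\sigma$. Let $e$ be a unit eigenvector of $H_t$ for $\mu_t$, and put $\hat z=z_t/|z_t|$ and $a=e^T\hat z$. Then $\mu_ta=e^TH_t\hat z$, so $|a|\le\sigma/\mu_t$. The vector $e-a\hat z$ is orthogonal to $z_t$, has norm at most one, and satisfies

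$$(e-a\hat z)^TH_t(e-a\hat z)=\mu_t(1-2a^2)\ge\mu_t-\sigma>0.$$

Normalize it to obtain $v_t$. Now apply Lemma 2 all the way back to time zero, with $h=\mu_t-\sigma$. We have $\log(1+h-x)\ge m_t-\sigma-2x$ for $0\le x\le1/2$. So $v_0=DF^t(z_0)^Tv_t$ satisfies

$$\log|v_0|\ge t(m_t-3\sigma)-2/\sigma.$$

Also $v_0\perp z_0$, which means $S^Tv_0\perp\xi$. Choosing $g$ along $S^Tv_0$ shows that $\omega Y_t\ge|v_0|$. Together with (14) and (15), this yields

$$tm_t\le\delta G_t+6\sigma t+\Delta.\tag{16}$$

By (9), at most $\sigma^{-2}$ times have $s_t>\sigma$. For such a time we use (16) at the latest earlier time with $s\le\sigma$, or at time zero if there is none. This costs at most $\sigma^{-2}$, which is absorbed in $\Delta$. Since $6\sigma\le\delta m_t$, we conclude that

$$(1-\delta)\,tm_t\le\delta G_t+\Delta\qquad\text{for all }t\le T.\tag{17}$$

*Step 4: solving the inequality.* Put $\beta=1/(1+\alpha)$, and choose $t\in\{1,\dots,T\}$ to maximize $t^\beta m_t$. Then $m_j\le m_t(t/j)^\beta$ for $1\le j\le t$, so $G_t\le1+2tm_t/\alpha$. Since $\delta+2\delta/\alpha\le\alpha/2$, (17) gives $tm_t\le(1+\alpha)\Delta$. The choice of $t$ also gives $T^\beta m\le t^\beta m_t$, and so

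$$T\le\frac{tm_t}{m}\Big(\frac{m_t}{m}\Big)^\alpha\le(1+\alpha)\frac{\Delta}{m}\Big(\frac\gamma\mu\Big)^\alpha.$$

The last step uses $m_t\le\log(1+\gamma)$ and the concavity of the logarithm. **QED.**

When there is a gap, we obtain convergence of the weights, and can identify the leading constant.

**Corollary 1** *Suppose in addition that $g=\lambda_1-\lambda_2>0$. For $0<\varepsilon<1$, let $T_\varepsilon$ be the first time from which $\sin^2\angle(w_t,u_1)\le\varepsilon$ always holds.*

*(a) With probability at least $1-p$, $T_\varepsilon$ is at most the right side of (13), with $\mu$ replaced by $\gamma_-g/2$, plus $2+\log(1/\varepsilon)/\log(1+\gamma_-g)$.*

*(b) Let $N\to\infty$ with $g,\gamma_\pm,\varepsilon$ fixed and $\chi=1$, and put $\mu_*=\mu(\lambda_2)$. Then, in probability,*

$$T_\varepsilon\le(1+o(1))\frac{\log N}{2\log(1+\mu_*)}.$$

*If $\lambda_2=\dots=\lambda_N$, equality holds for every choice of $\Gamma$.*

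**Proof** Since $(\Sigma-\lambda_1I)(\Sigma-\lambda_2I)\succeq0$, we have Temple's inequality

$$|(\Sigma-RI)w|^2\ge(\lambda_1-R)(R-\lambda_2)|w|^2.$$

Thus (8) gives $R'-R\ge\gamma_-(\lambda_1-R)(R-\lambda_2)$. Once $R>\lambda_2$, the ratio $(\lambda_1-R)/(R-\lambda_2)$ is therefore divided by at least $1+\gamma_-g$ at each step. This ratio bounds $\sin^2\angle(w,u_1)$. Taking $\ell=\lambda_2+g/2$ in Theorem 1 and using (12) proves (a).

For the upper bound in (b), take $\ell=\lambda_2+\beta g$ with $\beta>0$ small. Then $\mu(\ell)\ge\mu_*-\gamma\beta g\ge(1-\kappa\beta)\mu_*$, and the time needed after passing $\ell$ is bounded independently of $N$. Let $N\to\infty$, and then let $\alpha,\beta,p\to0$.

For equality, let $\Sigma=\lambda_2I+gu_1u_1^T$, so that $\mu_*=gu_1^T\Gamma u_1$. With $c=|u_1^Tw|/|w|$, (3) gives

$$|u_1^Tw'|=\big|(1+\mu_*)u_1^Tw-gc^2u_1^T\Gamma w\big|\le(1+\mu_*+c)|u_1^Tw|.$$

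By (9), $|w_t|\ge|w_0|/\sqrt\kappa$. Fix $0<b<\sqrt{1-\varepsilon}$. Up to and including the first time that $c_t>b$, we have $c_t\le\sqrt\kappa\,(1+\mu_*+b)^tc_0$. With probability tending to one, $c_0\le(\log N)/\sqrt N$. Letting $N\to\infty$ and then $b\to0$ gives the matching lower bound. **QED.**

Since $\mu_*\ge\gamma_-g$, the leading term is never worse than the worst case for a neuron whose synapses all learn at the slowest rate.

## 5 Squared-variance network

We now return to $K=WW^T$, with all $M$ outputs learning together. We have no counterpart of Lemma 2 here. Lemma 1 still gives a logarithmic time when the input eigenvalues take a fixed finite set of values, as they do for a fixed signal in white noise.

**Theorem 2** *For each $M$ there is $\gamma_0>0$ with the following property. Fix a finite set $\mathcal S\subset[0,1]$, rates $0<\gamma_-\le\gamma_+\le\gamma_0$, and $\varepsilon>0$. Suppose that all eigenvalues of $\Sigma$ lie in $\mathcal S$, and that $W_0$ is uniform in the unit Frobenius ball. For $0<p<1$, with probability at least $1-p$, the squared-variance network has*

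$$f(W_t)\le\min f+\varepsilon\qquad\text{for all }t\ge C\log(2N/p),$$

*where $C$ depends only on $M,\mathcal S,\gamma_\pm$ and $\varepsilon$.*

**Proof** All constants below depend only on these quantities. The set $\{f\le1/4\}$ contains the unit ball, and lies in a ball whose radius depends only on $M$. On the complex unit neighbourhood of that ball, the first three derivatives of $f$ are bounded in terms of $M$.

In the coordinates $z=\Gamma^{-1/2}W$, the algorithm is a gradient step $F$. Put $d_t=|z_{t+1}-z_t|$. For $\gamma_0\le1$ small enough, (A) holds on $\mathcal D=\Gamma^{-1/2}\{f\le1/4\}$. Also the symmetric matrix $DF$ has its eigenvalues in $[1/2,3/2]$ along every step, and

$$f(W_t)-f(W_{t+1})\ge\tfrac12d_t^2,\qquad d_{t+1}\le\tfrac32d_t,\qquad d_t\ge\sqrt{\gamma_-}\,|\nabla f(W_t)|.\tag{18}$$

Since $f\ge-M/4$, (B) holds too.

Apply Lemma 1, with $\sigma=1$, to the chords of the initial ball parallel to a coordinate axis. Each chord gives a bounded number of arcs, and $U_t\le2t$. With $n=MN$, the volumes of the unit balls in dimensions $n-1$ and $n$ have ratio at most $n$. Integrating over the chords and summing over the axes gives $E\|DF^t(z_0)\|\le Cn^2e^{2\delta t}$, for any fixed $\delta\in(0,1]$. Thus, with probability at least $1-p$,

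$$\log\|DF^t(z_0)\|\le3\delta t+C\log(2N/p)\qquad\text{for all }t.\tag{19}$$

Next we recall why every non-minimal critical point of $f$ has negative curvature. After rotating the outputs, its rows $w_a$ are orthogonal and satisfy $\Sigma w_a=|w_a|^2w_a$. Non-minimality means that some unit eigenvector orthogonal to all the rows has eigenvalue $\lambda>|w_a|^2$ for some $a$. Moving row $a$ along it gives second derivative $|w_a|^2-\lambda<0$.

We need this information uniformly in $N$. An orthogonal map commuting with $\Sigma$ moves any $W$ into at most $M$ coordinates of each eigenspace. This preserves $f$, $|\nabla f|$ and the Hessian spectrum. Restricting to those coordinates leaves finitely many coercive polynomials, each with finitely many critical values and with the same minimum as the problem it came from.

Apply compactness and the Łojasiewicz gradient inequality to these polynomials. We obtain constants $c,b_0>0$ and $\theta\in(0,1)$ such that the bands $|f-v|\le b_0$ about the critical values $v$ are disjoint, and the following hold.

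1. In the band about $v$, $|\nabla f|\ge c|f-v|^\theta$.
2. In a non-minimal band, $|\nabla f|\le c$ implies that $\nabla^2f$ has an eigenvalue at most $-c$.
3. For $0<b\le b_0$, $|\nabla f|$ has a positive lower bound on $\{f\le1/4\}$ outside the bands of half-width $b$.

We use the bands of half-width $b\le\varepsilon$, with $b$ chosen below. By (18) and property 3, only boundedly many steps lie outside them. Each band is visited during at most one interval of time.

Suppose that $W_{t_0},\dots,W_{t_1}$ lie in a non-minimal band about $v$. We bound the length of this path in the standard way (Absil, Mahony & Andrews, 2005). Put $\varphi(x)=\operatorname{sign}(x)|x|^{1-\theta}$. By property 1 and (18), each nonzero step decreases $\varphi(f-v)$ by at least a constant times $d_t^2/\max(d_t,d_{t+1})\ge2d_t/3$. Hence

$$\sum_{t_0\le t<t_1}d_t\le Cb^{1-\theta}\le c\gamma_-/4$$

for a sufficiently small constant $b$. By (A), the Jacobians $J_t=DF(z_t)$ have total variation at most $c\gamma_-/4$ during the visit.

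If $t_1-t_0$ exceeds a constant, (B) provides a time in the visit with $|\nabla f|\le c$. By property 2, the Jacobian there has an eigenvalue at least $1+c\gamma_-$. Therefore $J_{t_0}$ has an eigenvalue at least $1+3c\gamma_-/4$.

Propagate its eigenvector by the $J_t$. Multiplication by a positive definite matrix does not lower the Rayleigh quotient for that matrix, and changing the matrix lowers it by at most $\|J_{t+1}-J_t\|$. So the vector grows at every step by a factor of at least $e^{c_1}:=1+c\gamma_-/2$. Since $DF^{t_0}$ has smallest singular value at least $2^{-t_0}$,

$$\log\|DF^{t_1}(z_0)\|\ge c_1(t_1-t_0)-t_0\log2.$$

Taking $\delta=c_1/6$ in (19) gives $t_1\le C\big(t_0+\log(2N/p)\big)$. Short visits satisfy this bound trivially. There are boundedly many bands, so the minimal band is reached within $C\log(2N/p)$ steps. It is never left. **QED.**

The minimizers of (2) make $W^TW$ a best approximation to $\Sigma$ of rank at most $M$. They therefore give the squared output variances which Plumbley found for equal rates.

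## 6 Implementation and consequences

**Local calculation.** Algorithm (3) can use Plumbley's backward-forward phase. A simulated output $y_b=1$ produces $x_b=w$ at the inputs, and then $y_{bf}=|w|^2$ at the output. Synapse $i$ makes the change

$$\Delta w_i=\gamma_i\Big(yx_i-\frac{y^2}{y_{bf}}\,x_{b,i}\Big),$$

whose average is (3) with $\Gamma=\operatorname{diag}(\gamma_i)$. No synapse needs to know the rate of another. Since (3) is homogeneous, any common rescaling of the weights may be interleaved with it. Rescaling to $|w|^2=R(w)$ gives output variance $R(w)^2$, which tends to $\lambda_1^2$.

**Several outputs, arbitrary spectrum.** If $M\le N$ outputs are trained in turn, the restriction on the spectrum in Theorem 2 is unnecessary. Let $\Pi$ project onto the orthogonal complement of the first $a-1$ learned directions. Run (3) on $\Pi\Sigma\Pi$, from a fresh start, until $R$ is within $\beta$ of its largest eigenvalue. By interlacing, that eigenvalue is at least $\lambda_a$.

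Projecting by $\Pi$ and normalizing gives a unit vector $e_a$ with $R_a=e_a^T\Sigma e_a\ge\lambda_a-\beta$. (If $\lambda_a\le\beta$, any unit vector in the range of $\Pi$ will do.) The matrix with rows $\sqrt{R_a}\,e_a^T$ has

$$f(W)=-\tfrac14\sum_aR_a^2\le\min f+M\beta/2.$$

With probability at least $1-p$, every stage finishes in the time given by (13), with $\mu$ replaced by $\gamma_-\beta$ and $p$ by $p/M$.

**Preconditioned eigensolvers.** Consider $Ax=\lambda Bx$, with $B\succ0$ and scaled so that $0\preceq A\preceq B$. For a positive definite preconditioner $P$, the fixed-step gradient iteration is

$$x_{t+1}=x_t+P\Big(Ax_t-\frac{x_t^TAx_t}{x_t^TBx_t}\,Bx_t\Big).$$

This is (3), with $w=B^{1/2}x$, $\Sigma=B^{-1/2}AB^{-1/2}$ and $\Gamma=B^{1/2}PB^{1/2}$. Scale $P$ so that equality holds in (7). For a standard Gaussian $x_0$, Corollary 1(a) applies with $\chi$ equal to the condition number of $B$.

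Suppose that $\kappa$ and $1/g$ are bounded and that $\chi$ is polynomial in $N$, as is usual for elliptic problems with multigrid preconditioning. Then $O(\log(N/(p\varepsilon)))$ iterations suffice. Neither a good initial vector nor a value of $\kappa$ close to one is required.

## 7 Conclusions

We have shown that a Hebbian neuron with Rayleigh-quotient decay does not need matched learning rates in order to learn quickly. Under the step condition (7), it finds the principal component from a random start in a time logarithmic in the number of inputs. The dependence on the gap and the rates is polynomial, and the leading constant is best possible. The squared-variance network also learns in logarithmic time, for small rates and a fixed finite set of input eigenvalues.

These results concern averaged updates with a fixed $\Gamma$. We have not treated sample-by-sample updates, or the variable step of standard preconditioned inverse iteration. It also remains open whether the squared-variance network, with all outputs learning together, has a polynomial bound for every spectrum.
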